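# Optimal estimation beyond the grid resolution for Functional Linear Regression with Non-Gaussian Noisy Discretized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar-on-function linear model when $n$ curves are recorded with noise at the same $p$ points. The known rates for this design contain a term that depends on $p$ alone, which suggests that at most about $p$ coefficients of the slope can be learned. We show that this is false for curves with independent non-Gaussian scores. For every sub-Gaussian score distribution, and $p$ at least a power of $n$, we determine up to constants the minimax prediction risk on the best grid. It depends on the distribution only through the orders of its nonzero cumulants, and it has infinitely many phase transitions unless the scores are Gaussian. The rate is attained on an explicit grid, and up to logarithmic factors on a grid drawn at random. On the equispaced grid, no distribution improves on the Gaussian rate. We also establish an oracle inequality for a data-driven estimator. The lower bound holds for every grid and rests on Gromov's waist inequality.

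## 1 Introduction

Functional data analysis treats observations as random curves, although each curve is only measured at finitely many points. A basic question is how much this costs. We consider it for the functional linear model with a common grid $\mathbf t=(t_1,\dots,t_p)\in[0,1)^p$, where one observes

$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad Z_i(t_h)=X_i(t_h)+\eta_{i,h},\qquad i\le n,\ h\le p. \tag{1}$$

Suppose that the covariance eigenvalues of $X$ are of order $j^{-2a}$ and that $\beta$ has Sobolev regularity $k$. Put $s=a+k$.

For fully observed curves the optimal prediction error is $n^{-2s/(2s+1)}$; see Cai and Yuan [5] and Brunel and Roche [2]. Zhou, Yao and Zhang [24] obtained optimal rates for sufficiently densely sampled curves. When every curve has its own random points, Yan and Yao [23] found the minimax rate

$$n^{-\frac{2s}{2s+1}}+(np)^{-\frac{2s}{2s+2a+1}}. \tag{2}$$

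For the equispaced common grid and Fourier eigenfunctions, Sphabmixay [19] proved the upper bound $n^{-2s/(2s+1)}+p^{-(2a-1)/(2a)}$, with a matching lower bound for large $p$. Cai and Li [3] derived minimax rates with trigonometric eigenfunctions. On the equispaced grid these add to (2) terms that do not decrease with $n$, among them $p^{-2s}$. A similar floor is classical for the mean function (Cai and Yuan [4]).

In this paper, we ask whether the floor $p^{-2s}$ is really the price of a common grid. Our starting point is the example given in [19] for its sub-Gaussian hypothesis: curves with independent, not necessarily Gaussian, Fourier coefficients. Let $\kappa_m$ be the cumulants of the standardized coefficients, or scores, and set

$$\mathcal R=\{r\ge1:\kappa_{r+1}\neq0\}.$$

For Gaussian scores $\mathcal R=\{1\}$. For all other sub-Gaussian scores $\mathcal R$ is infinite, by Marcinkiewicz's theorem [14]. Our main result (Theorems 4.1 and 5.1) is that, for $p\ge n^\gamma$ with any fixed $\gamma>0$, the minimax risk on the best grid is of exact order

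$$n^{-\frac{2s}{2s+1}}+\min_{r\in\mathcal R}\Big\{(np^r)^{-\frac{2s}{2s+2ar+1}}+p^{-2sr}\Big\}. \tag{3}$$

The order $r=1$ gives (2) plus the usual floor. Each further nonzero cumulant gives access to $p^r$ coefficients, at a higher price in variance. Thus every non-Gaussian distribution beats the floor by an arbitrarily large power of $p$, once $n$ is a large enough power of $p$.

Four results complete the picture.

- For $k<3a$, the rate (3) is attained without knowing the eigenvalues or the values of the cumulants. Up to logarithms, it is attained without knowing $a$, $k$ or $\mathcal R$ either (Theorem 4.1).
- A grid drawn once at random attains (3) up to logarithms, for any known uniformly bounded eigenbasis (Theorem 4.2).
- On the equispaced grid the floor remains for every distribution (Theorem 5.2).
- A fixed grid can give consistency if and only if the scores are not Gaussian, and one point is then enough (Proposition 5.1).

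Several ingredients are classical. Ratios of cumulants were introduced for errors-in-variables regression by Geary [8], and Reiersøl [17] related identifiability to non-normality. Nath and Yuan [15] give a recent finite-dimensional development. In array processing it is known that higher-order cumulants resolve more sources than there are sensors (Chevalier et al. [6], Pal and Vaidyanathan [16]), and coprime sampling is due to Vaidyanathan and Pal [21]. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny [13]; see also Wu and Yang [22]. To our knowledge, the rate (3) and its optimality over all grids and estimators are new. The main difficulty in the lower bound is that the moments to be matched are nonlinear in $\beta$, while exponentially many hypotheses are needed.

**Outline of the paper.** Section 2 describes the grid and the estimators. Section 3 gives the oracle inequality, Section 4 the convergence rates and Section 5 the lower bounds. Section 6 works out an example. The proofs are in the appendices.

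**Notation:** The Fourier basis is $\phi_1=1$, $\phi_{2\omega}=\sqrt2\cos(2\pi\omega\,\cdot)$, $\phi_{2\omega+1}=\sqrt2\sin(2\pi\omega\,\cdot)$. We call $\lfloor j/2\rfloor$ the frequency of the index $j$ and write $\beta_j=\langle\beta,\phi_j\rangle_{L^2}$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices in Appendix B. Joint cumulants are denoted by $\mathrm{cum}$. A centered variable $U$ is sub-Gaussian with variance factor $v$ if $\mathbb Ee^{zU}\le e^{vz^2/2}$ for all real $z$. Constants $c,C>0$ may change from line to line. They, and the meaning of "$n$ large", depend only on the fixed parameters $\nu,a,c',k,L,\sigma,\tau,\gamma,R$ introduced below.

## 2 Estimation procedure

### 2.1 The grid and the curve coefficients

Fix a maximal order $R\ge1$ and a cut-off $J\ge2$. For each dyadic integer $F\le J/2$, *band* $F$ consists of the indices $j\le J$ with frequency in $[F,2F)$. The index $j=1$ is added to band $1$. Each band receives an integer budget $q_F\ge1$, and $q(j)$ denotes the budget of the band containing $j$.

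For band $F$, put $\delta=1/(8F)$ and

$$m_i=1+i\,R!\,q_F,\qquad i=1,\dots,R+1.$$

These integers are pairwise coprime. Indeed, a prime dividing $m_i$ and $m_{i'}$ does not divide $R!\,q_F$. It therefore divides $i-i'$, hence $R!$, a contradiction. The band contributes the points

$$h/m_i+u\delta \pmod 1,\qquad 0\le h<m_i,\quad u=-3,\dots,3,\quad i\le R+1.$$

The whole grid has at most $C_R\sum_Fq_F$ points, where $C_R$ depends only on $R$. Any remaining points are ignored. A location listed twice is measured twice; Remark 1 shows that this is immaterial.

Let $(Y,Z)$ be a generic observation and $\nabla f(t)=\{f(t+\delta)-f(t-\delta)\}/(2\mathrm i)$. This operator multiplies $e^{2\pi\mathrm ilt}$ by $y_l=\sin(2\pi l\delta)$, and $y_\omega\ge1/\sqrt2$ for $\omega\in[F,2F)$. For such $\omega$ and $d\in\{1,2,3\}$, define real variables by

$$V_{2\omega,i,d}-\mathrm iV_{2\omega+1,i,d}=\frac{\sqrt2}{m_i}\sum_{h=0}^{m_i-1}\nabla^dZ(h/m_i)\,e^{-2\pi\mathrm i\omega h/m_i}. \tag{4}$$

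For $j=1$, set $V_{1,i,d}=m_i^{-1}\sum_hZ(h/m_i)$ for every $d$.

### 2.2 Estimating the slope function

Lattice $i$ confuses $\omega$ with every frequency congruent to $\pm\omega$ modulo $m_i$. A joint cumulant across $r$ lattices keeps only the scores that are present in all of them. To force the same sign on all lattices, we use the polynomial

$$H_r(z_1,\dots,z_r)=\prod_{i=1}^rz_i\prod_{i=1}^{r-1}\frac{z_i+z_{i+1}}2=\sum_{\mathbf d\in\{1,2,3\}^r}c_{r,\mathbf d}\,z_1^{d_1}\cdots z_r^{d_r}.$$

At a point $(\pm z,\dots,\pm z)$ it vanishes unless all coordinates agree, and $H_r(z,\dots,z)=z^{2r-1}$. For $j$ of frequency $\omega$ and $r\le R$, let

$$A_{j,r}=y_\omega^{-(2r-1)}\sum_{\mathbf d}c_{r,\mathbf d}\,\mathrm{cum}(Y,V_{j,1,d_1},\dots,V_{j,r,d_r}),$$

$$B_{j,r}=y_\omega^{-(2r+1)}\sum_{\mathbf d}c_{r+1,\mathbf d}\,\mathrm{cum}(V_{j,1,d_1},\dots,V_{j,r+1,d_{r+1}}).$$

For $j=1$, replace $y_\omega$ by $1$. Let $\widehat A_{j,r}$ and $\widehat B_{j,r}$ be the same quantities under the empirical distribution of the sample. We call the order $r$ *admissible* for $j$ if $j\le q(j)^r$.

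**Fixed order.** The estimator $\widehat\beta^{(r,J)}$ has coefficients $\widehat A_{j,r}/\widehat B_{j,r}$, truncated to $[-L,L]$, for $j\le J$. Its other coefficients are zero, and a ratio with zero denominator is set to zero.

**Data-driven order.** Take the cut-off $n$, and give every band the budget $q=\lfloor c_Rp/\ln n\rfloor$, with $c_R$ small enough that at most $p$ points are used. Let $\widehat v_j$ be $1/q$ plus the sample mean of $V_{j,1,1}^2$, and define the closed intervals

$$I_{j,r}=\Big\{z\in\mathbb R:\ |\widehat A_{j,r}-z\widehat B_{j,r}|\le\widehat v_j^{\,r/2}\,\frac{\ln n}{\sqrt n}\Big\}. \tag{5}$$

For each $j\le n$, start from $0$ and go through the admissible orders $r\le R$ in increasing order. At each step, move to the nearest point of $I_{j,r}$ if this set is nonempty. Truncate the final value to $[-n,n]$ and call it $\widetilde\beta_j$. The estimator is $\widetilde\beta=\sum_{j\le n}\widetilde\beta_j\phi_j$.

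The sets (5) are of Fieller's type [7], and the rule is related to the intersection of confidence intervals of Goldenshluger and Nemirovski [9]. Both the grid and the estimator depend only on $n$, $p$ and $R$.

### 2.3 Risk measure

Let $\Gamma$ be the covariance operator of $X$, with eigenpairs $(\lambda_j,\phi_j)$. As in [19], the loss is the prediction error on a new latent curve,

$$\|\widehat\beta-\beta\|_\Gamma^2=\sum_{j\ge1}\lambda_j(\widehat\beta_j-\beta_j)^2.$$

For $k,L>0$, let $W(k,L)=\{\beta:\sum_jj^{2k}\beta_j^2\le L^2\}$. The minimax risk on the grid $\mathbf t$ is

$$\mathfrak M_n(\mathbf t)=\inf_{\widehat\beta}\sup_{\beta\in W(k,L)}\mathbb E\|\widehat\beta-\beta\|_\Gamma^2.$$

The infimum allows estimators that know the law of $X$. Lower bounds on $\mathfrak M_n(\mathbf t)$ therefore also hold when this law is unknown.

## 3 Main results

We make the following assumptions throughout.

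- **(H1)** The $X_i$ are independent copies of $X=\sum_jx_j\phi_j$, where $x_j=\sqrt{\lambda_j}\,\xi_j$. The $\xi_j$ are i.i.d. with law $\nu$, which is centered, of variance one, and sub-Gaussian with variance factor $K^2$.
- **(H2)** The errors $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\eta_{i,h}\sim\mathcal N(0,\tau^2)$, with $\sigma,\tau>0$, are mutually independent and independent of the curves.
- **(H3)** There are $a\ge1$ and $c'\ge1$ such that $j^{-2a}/c'\le\lambda_j\le c'j^{-2a}$ for all $j$.

The curves are second-order stationary when $\lambda_{2\omega}=\lambda_{2\omega+1}$ for all $\omega$, but we do not need this. The independence in (H1) is essential to our arguments. The risk bounds of Sections 3 and 4 use only that the errors are sub-Gaussian. The range $a\ge1$ is the one for which rates are given in [19].

Write $b(u)=\sum_{l>u}\lambda_l\beta_l^2$.

**Proposition 3.1.** *There is a constant $q_0$ such that the following holds. Let $r\in\mathcal R$, $r\le R$, be admissible for all $j\le J$, and let $q_F\ge q_0$ for all $F$. If $\|\beta\|_{L^2}\le L$, then*

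$$\begin{aligned}\mathbb E\|\widehat\beta^{(r,J)}-\beta\|_\Gamma^2\le C\Big[\,&b(J)+\frac1n\sum_{j\le J}\Big(1+\frac1{q(j)\lambda_j}\Big)^r+\sum_F\Big(\frac F{q_F^r}\Big)^{2ar}b(q_F^r)\\&+\sum_{j\le J}\lambda_j\beta_j^2\Big(\frac j{q(j)^{r+1}}\Big)^{2a(r+1)}\Big].\end{aligned} \tag{6}$$

*If $\widehat B_{j,r}$ is replaced by $\kappa_{r+1}\lambda_j^{(r+1)/2}$ in the estimator, the last sum can be omitted.*

From now on, $\gamma\in(0,1]$ is fixed.

**Theorem 3.1.** *For $n$ large, $p\ge n^\gamma$ and $\|\beta\|_{L^2}\le L$,*

$$\mathbb E\|\widetilde\beta-\beta\|_\Gamma^2\le C\min_{r,J}\Big[b(J)+\frac{\ln^2n}n\sum_{j\le J}\Big(1+\frac1{q\lambda_j}\Big)^r+\sum_{j\le J}\lambda_j\beta_j^2\Big(\frac j{q^{r+1}}\Big)^{2a(r+1)}\Big],$$

*where the minimum is over $r\in\mathcal R$ with $r\le R$ and over $1\le J\le\min(n,q^r)$.*

The first two terms are the bias and the variance of a projection estimator. The third is the cost of not knowing the law of $X$. The dimension $J$ ranges up to $q^r$, whereas the oracle inequalities of [19] concern dimensions below $p$ and contain the reconstruction error of the curves.

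**Remark 1.** Repeated locations can be avoided. Moving the grid from $\mathbf t$ to $\mathbf t'$ changes the law of the sample by at most $n\sum_h\mathbb E(X(t_h)-X(t_h'))^2/(2\tau^2)$ in Kullback–Leibler divergence. This tends to zero as $\mathbf t'\to\mathbf t$, uniformly in $\beta$. Our estimators are bounded, so their risks change arbitrarily little.

## 4 Convergence rates over Sobolev spaces

Define

$$N_r=(np^r)^{\frac1{2s+2ar+1}}\quad(r\ge0),\qquad J^*=\max_{r\in\mathcal R}\min(N_0,N_r,p^r),\qquad\psi_{n,p}=(J^*)^{-2s}.$$

Then $\psi_{n,p}$ is of the order (3). Since $a\ge1$, we have

$$N_r\le p\qquad\text{whenever }p\ge n^\gamma\text{ and }r\ge1/\gamma. \tag{7}$$

Moreover $N_r$ is a weighted geometric mean of $N_0$ and $p^{1/(2a)}$, so $\min(N_0,N_r)$ is nonincreasing in $r$. An order can thus improve on $r=1$ only if $N_r>p$. By (7), the smallest order $r^*$ attaining $J^*$ satisfies $r^*\le1/\gamma$.

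**Theorem 4.1.** *Let $n$ be large and $p\ge n^\gamma$.*

1. *There is a grid $\mathbf t$ of $p$ points, of the form described in Section 2.1, such that $\mathfrak M_n(\mathbf t)\le C\psi_{n,p}$.*
2. *Suppose that $s<a(r^*+1)^2/r^*$, which always holds if $k<3a$. Then, on such a grid and for a suitable $J$, the estimator $\widehat\beta^{(r^*,J)}$ has risk at most $C\psi_{n,p}$ over $W(k,L)$.*
3. *Under the same condition, if $R\ge1/\gamma$, the data-driven estimator $\widetilde\beta$ has risk at most $C(\ln n)^C\psi_{n,p}$ over $W(k,L)$.*

The gain does not depend on the arithmetic of this grid, nor on the Fourier basis.

**Theorem 4.2.** *Replace the Fourier basis, in (H1) and in $W(k,L)$, by any orthonormal basis with $\sup_j\|\phi_j\|_\infty<\infty$. Let $n$ be large and $p\ge n^\gamma$, and draw $t_1,\dots,t_p$ independently and uniformly. With probability at least $1-C/n$,*

$$\mathfrak M_n(\mathbf t)\le C(\ln n)^C\psi_{n,p}.$$

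*Here the constants also depend on the bound on the basis.*

## 5 Lower bounds

**Theorem 5.1.** *For all $n\ge2$, all $p\ge n^\gamma$ and every grid $\mathbf t$ of $p$ points,*

$$\mathfrak M_n(\mathbf t)\ge c\,\psi_{n,p}.$$

*This also holds for the bases of Theorem 4.2.*

Together with Theorem 4.1, this gives $\inf_{\mathbf t}\mathfrak M_n(\mathbf t)\asymp\psi_{n,p}$. In particular, for every score distribution, the rate of fully observed curves is attainable if and only if $p\gtrsim n^{2a/(2s+1)}$.

**Theorem 5.2.** *For the Fourier basis, the equispaced grid $t_h=(h-1)/p$ and $p\ge n^\gamma$, whatever the law $\nu$,*

$$\mathfrak M_n(\mathbf t)\ge c\Big(n^{-\frac{2s}{2s+1}}+(np)^{-\frac{2s}{2s+2a+1}}+p^{-2s}\Big).$$

The last result concerns grids that do not grow with $n$.

**Proposition 5.1.** *Consider the Fourier basis. If $\nu$ is Gaussian, then $\inf_n\mathfrak M_n(\mathbf t)>0$ for every fixed grid. Otherwise $\mathfrak M_n((t))\to0$ as $n\to\infty$, for every point $t$ outside a countable set.*

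## 6 An example

Take uniform scores, as in the simulations of Hall and Horowitz [11]. All even cumulants are nonzero and all odd ones vanish, so $\mathcal R=\{1,3,5,\dots\}$. Let $a=k=1$ and $n=p^x$.

| Range of $x$ | Optimal order | Rate on the best grid | Lower bound on the equispaced grid |
|---|---|---|---|
| $(0,5/2]$ | 1 | $n^{-4/5}$ | $n^{-4/5}$ |
| $[5/2,6]$ | 1 | $(np)^{-4/7}$ | $(np)^{-4/7}$ |
| $[6,8]$ | 1 | $p^{-4}$ | $p^{-4}$ |
| $[8,30]$ | 3 | $(np^3)^{-4/11}$ | $p^{-4}$ |
| $[30,40]$ | 3 | $p^{-12}$ | $p^{-4}$ |
| $[40,70]$ | 5 | $(np^5)^{-4/15}$ | $p^{-4}$ |

Plateaus and decreasing phases keep alternating as $x$ grows. The new regimes require $n$ much larger than $p$, so they describe the information in the model rather than gains at moderate sample sizes. We do not determine whether an unknown law of $X$ has a price when $s\ge a(r^*+1)^2/r^*$.

## A Proofs of Section 3

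Write $v_j=\lambda_j+1/q(j)$. The quantities $\beta_{j,r}$, $\Delta_{j,r}$ and $L'$ are defined in Lemma A.1 below.

### A.1 Proof of Proposition 3.1

Fix $j\le J$ and drop the subscripts of $A$ and $B$. If $|\widehat B-B|\le|B|/2$, then

$$|\widehat A/\widehat B-\beta_{j,r}|\le2\big(|\widehat A-A|+L'|\widehat B-B|\big)/|B|,$$

and truncation can only bring the ratio closer to $\beta_j$. Otherwise the error on $\beta_j$ is at most $2L\le4L|\widehat B-B|/|B|$. In both cases,

$$|\widehat\beta^{(r,J)}_j-\beta_j|\le|\beta_{j,r}-\beta_j|+C\big(|\widehat A-A|+|\widehat B-B|\big)/|B|.$$

Lemmas A.1 and A.2 give

$$\lambda_j\mathbb E(\widehat\beta^{(r,J)}_j-\beta_j)^2\le2\Delta_{j,r}+\frac Cn(v_j/\lambda_j)^r.$$

Summing over $j$ proves (6), because the sets $\mathcal A_{j,r}$ in (8) are disjoint within a band. With the known denominator, the same argument applies with $\alpha'=0$ in the proof of Lemma A.1. ∎

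### A.2 Proof of Theorem 3.1

Let $\Omega$ be the event that the high-probability bounds of Lemma A.2 hold for all $j\le n$ and $r\le R$. Then $\mathbb P(\Omega^c)\le Cn^{-4}$. The loss is at most $Cn^2$, so $\Omega^c$ contributes at most $C/n$.

On $\Omega$, for $n$ large and all $|z|\le L'$,

$$\big|(\widehat A_{j,r}-z\widehat B_{j,r})-(A_{j,r}-zB_{j,r})\big|\le\widehat v_j^{\,r/2}\ln n/\sqrt n.$$

This has two consequences for an admissible order $r$.

- If $r\notin\mathcal R$, then $I_{j,r}\supset[-L',L']$.
- If $r\in\mathcal R$, then $\beta_{j,r}\in I_{j,r}$, and every $z\in I_{j,r}\cap[-L',L']$ satisfies $\lambda_j(z-\beta_{j,r})^2\le C(v_j/\lambda_j)^r\ln^2n/n$.

By induction, the current value stays in $[-L',L']$. A step with $r\notin\mathcal R$ leaves it unchanged. A step with $r\in\mathcal R$ moves it towards $\beta_{j,r}$ without passing it.

Fix $(r,J)$ as in the statement. Below, $r'$ ranges over the orders in $\mathcal R\cap[1,R]$ that are admissible for $j$.

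For $j\le J$, the value $\widetilde\beta_j$ lies in the convex hull of the value after step $r$ and of the $\beta_{j,r'}$ with $r'>r$. Hence

$$\lambda_j(\widetilde\beta_j-\beta_j)^2\le C\frac{\ln^2n}n(v_j/\lambda_j)^r+C\sum_{r'\ge r}\Delta_{j,r'}.$$

For $J<j\le n$, it lies in the convex hull of $0$ and of the $\beta_{j,r'}$. Hence

$$\lambda_j(\widetilde\beta_j-\beta_j)^2\le\lambda_j\beta_j^2+\sum_{r'}\Delta_{j,r'}.$$

Every order $r'$ that appears satisfies $q^{r'}\ge J$. By disjointness, the first terms of (8) therefore sum to at most $Cb(J)$. The second term of (8) is at most $C\lambda_j\beta_j^2$ for $j>J$, and it decreases in $r'$ for $j\le J$. Summing over $j$ concludes the proof. ∎

### A.3 Auxiliary lemmas

**Lemma A.1.** *Let $\|\beta\|_{L^2}\le L$, let $r\le R$ be admissible for $j$, and let $q=q(j)\ge q_0$. If $r\notin\mathcal R$, then $A_{j,r}=B_{j,r}=0$. If $r\in\mathcal R$, then $|B_{j,r}|\ge c\lambda_j^{(r+1)/2}$, the ratio $\beta_{j,r}=A_{j,r}/B_{j,r}$ is bounded by a constant $L'$, and*

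$$\Delta_{j,r}:=\lambda_j(\beta_{j,r}-\beta_j)^2\le C\Big(\frac j{q^r}\Big)^{2ar}\sum_{l\in\mathcal A_{j,r}}\lambda_l\beta_l^2+C\lambda_j\beta_j^2\Big(\frac j{q^{r+1}}\Big)^{2a(r+1)}. \tag{8}$$

*Here $\mathcal A_{j,r}\subset\{l>q^r\}$. For fixed $r$, these sets are disjoint over the indices $j\le q^r$ with the same budget $q$.*

*Proof.* Let $j\ge2$ have frequency $\omega$. For $l\in\mathbb Z\setminus\{0\}$, put $x^{(l)}=x_{2|l|}$ if $j$ is even, and $x^{(l)}=\mathrm{sgn}(l)\,x_{2|l|+1}$ if $j$ is odd. Inserting the Fourier series of $X$ in (4) gives

$$V_{j,i,d}=\sum_{l\neq0,\ l\equiv\omega\ (\mathrm{mod}\ m_i)}y_l^d\,x^{(l)}+\text{noise}. \tag{9}$$

The series converges in every $L^m(\mathbb P)$, so cumulants can be expanded by multilinearity. The noise terms contribute nothing, since each argument of a cumulant carries its own independent errors.

By independence of the scores, a tuple $(l_1,\dots,l_r)$ contributes to $A_{j,r}$ only if all the $|l_i|$ are equal. Its weight $H_r(y_{l_1},\dots,y_{l_r})$ then vanishes unless all the $l_i$ are equal. By coprimality, their common value is congruent to $\omega$ modulo $Q_r=m_1\cdots m_r>q^r$. The same reasoning applies to $B_{j,r}$ with $r+1$ lattices.

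Let $\mathcal A_{j,r}$ be the set of indices with the parity of $j$ and frequency $|\omega+uQ_r|$ for some integer $u\ne0$. We obtain

$$A_{j,r}=\kappa_{r+1}\lambda_j^{(r+1)/2}(\beta_j+\alpha),\qquad B_{j,r}=\kappa_{r+1}\lambda_j^{(r+1)/2}(1+\alpha'),$$

where

$$|\alpha|\le C\sum_{l\in\mathcal A_{j,r}}(\lambda_l/\lambda_j)^{(r+1)/2}|\beta_l|,\qquad|\alpha'|\le C\sum_{l\in\mathcal A_{j,r+1}}(\lambda_l/\lambda_j)^{(r+1)/2}.$$

For $j=1$ we have $V_{1,i,d}=x_1+\sqrt2\sum_{u\ge1}x_{2um_i}+\text{noise}$. The same formulas then hold with $\mathcal A_{1,r}=\{2uQ_r:u\ge1\}$.

Admissibility gives $\omega<Q_r/2$. This implies the disjointness, and shows that the index attached to $u$ exceeds $|u|q^r$. Thus $\sum_{l\in\mathcal A_{j,r}}\lambda_l^r\le Cq^{-2ar^2}$, and the Cauchy–Schwarz inequality yields

$$\lambda_j\alpha^2\le C(j/q^r)^{2ar}\sum_{l\in\mathcal A_{j,r}}\lambda_l\beta_l^2.$$

In particular $|\alpha|\le CL$. Likewise $|\alpha'|\le C(j/q^{r+1})^{a(r+1)}\le C/q$, which is at most $1/2$ for $q_0$ large. We conclude with $\beta_{j,r}-\beta_j=(\alpha-\alpha'\beta_j)/(1+\alpha')$. ∎

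**Lemma A.2.** *For $\|\beta\|_{L^2}\le L$ and $r\le R$,*

$$\mathbb E(\widehat A_{j,r}-A_{j,r})^2+\mathbb E(\widehat B_{j,r}-B_{j,r})^2\le Cv_j^r/n.$$

*For $n$ large, with probability at least $1-Cn^{-5}$, both errors are at most $Cv_j^{r/2}\sqrt{\ln n/n}$, and $cv_j\le\widehat v_j\le Cv_j$.*

*Proof.* We first show that $V_{j,i,d}$ has variance factor $Cv_j$. This is immediate for $j=1$, so let $j\ge2$ and $q=q(j)$.

The noise in (9) combines at most $7m_i$ independent errors with weights $O(1/m_i)$, so it contributes $C/q$. Each score appears at most twice in (9), and the terms with $|l|\ge m_i/2$ contribute $Cq^{-2a}$. At most one term has $|l|<m_i/2$. If $\omega<m_i/2$, it is $l=\omega$ and contributes $C\lambda_j$. Otherwise $F>m_i/4$, and it contributes at most

$$Cy_l^2|l|^{-2a}\le C(l/m_i)^2|l|^{-2a}\le C/q.$$

Since $Y$ has a bounded variance factor and $v_j\le C$, Lemma A.3 gives the bounds on $\widehat A_{j,r}$ and $\widehat B_{j,r}$. It also gives $|\widehat v_j-\mathbb E\widehat v_j|\le Cv_j\sqrt{\ln n/n}$ with the stated probability.

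It remains to check that $\mathbb E\widehat v_j\ge cv_j$. If $j=1$ or $\omega<m_1/2$, then $\mathbb EV_{j,1,1}^2\ge\lambda_j/2$. Otherwise $\lambda_j\le C/q$. ∎

**Lemma A.3.** *Let $U_1,\dots,U_m$ be centered and sub-Gaussian with variance factor one, with arbitrary dependence. From $n$ copies, the empirical joint cumulant and the empirical mean of each subproduct have mean squared error at most $C_m/n$. For $n$ large, their errors are at most $C_m\sqrt{\ln n/n}$ with probability at least $1-n^{-5}$.*

*Proof.* The cumulant is a fixed polynomial in the means of the products $\prod_{i\in S}U_i$, $S\subset\{1,\dots,m\}$. These products have bounded moments of every order. By the Marcinkiewicz–Zygmund inequality, their empirical means have error $O(n^{-1/2})$ in every $L^u$. Hölder's inequality gives the first claim.

For the second, truncate each product at $(\ln n)^m$, a level exceeded with probability at most $2me^{-\ln^2n/2}$. Then apply Bernstein's inequality, and use that the polynomial is Lipschitz on bounded sets. ∎

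## B Proofs of Section 4

Write $r=r^*$. On $W(k,L)$ we have $b(u)\le Cu^{-2s}$. Also $J^*$ is at least a fixed positive power of $n$. Since $J^*\le\min(N_0,N_r)$,

$$\frac{J^*}n\Big(1+\frac{(J^*)^{2a}}p\Big)^r\le C\psi_{n,p}. \tag{10}$$

### B.1 Proof of Theorem 4.1

**Parts 1 and 2.** Take $R=r$, fix $0<\vartheta<\min\{1/(2r),a/(2s)\}$, and set

$$J=\lfloor c_1J^*\rfloor,\qquad q_F=\lfloor c_2\,p\,(F/J)^\vartheta\rfloor.$$

The budgets are bounded by a geometric series, so the grid has at most $p$ points for a small constant $c_2\le1$. Since $J\le p^r$, we have $q_F\ge c\sqrt p\ge q_0$ for $n$ large. With $c_1=(c_2/2)^r/4$,

$$q_F^r\ge4J(F/J)^{\vartheta r}\ge4F.$$

Hence $r$ is admissible for all $j\le J$, and (6) applies.

The first term of (6) is at most $CJ^{-2s}$. The second is at most $C\psi_{n,p}$ by (10), because $1/(q(j)\lambda_j)\le CJ^{2a}/p$. The third is at most

$$CJ^{-2s}\sum_F(F/J)^{2ar(1-\vartheta r)-2s\vartheta r}\le CJ^{-2s},$$

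since the exponent is positive. This proves part 1.

The last term of (6) is at most

$$C\max_{1\le j\le J}\ j^{-2s}\Big(\frac j{\{p(j/J)^\vartheta\}^{r+1}}\Big)^{2a(r+1)}.$$

This expression is a power of $j$, so its maximum is at an endpoint. At $j=J$ it is at most $J^{-2s}$. At $j=1$ it is at most $J^{-2a(r+1)^2(1/r-\vartheta)}$. Under the condition of part 2, this is at most $J^{-2s}$ for $\vartheta$ small.

**Part 3.** Apply Theorem 3.1 with $J=\lfloor J^*/(\ln n)^{R+2}\rfloor$, which is at most $\min(n,q^r)$ for $n$ large. The variance term is at most $C\psi_{n,p}$ by (10). By the same endpoint argument, the other two terms are at most

$$C\big(J^{-2s}+q^{-2a(r+1)^2}\big)\le CJ^{-2s}.\qquad∎$$

### B.2 Proof of Theorem 4.2

We may assume $p\le n$, since $J^*=N_0$ for all $p\ge n$. Put $\bar p=p/\ln n$ and $J=\lfloor J^*/(\ln n)^{r+2}\rfloor$. Then $J/\bar p^{\,r}\to0$ and $J^2\le n$.

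Take $r$ disjoint groups $S_1,\dots,S_r$ of $q=\lfloor p/r\rfloor$ grid points, and define

$$\widetilde x_j^{(i)}=\frac1q\sum_{t\in S_i}Z(t)\phi_j(t),\qquad G^{(i)}_{jl}=\frac1q\sum_{t\in S_i}\phi_j(t)\phi_l(t),\qquad G_{jl}=\prod_{i=1}^rG^{(i)}_{jl}.$$

Given the grid, independence of the scores yields

$$g_j:=\mathrm{cum}(Y,\widetilde x_j^{(1)},\dots,\widetilde x_j^{(r)})=\sum_{l\ge1}G_{jl}\mu_l,\qquad\mu_l=\kappa_{r+1}\lambda_l^{(r+1)/2}\beta_l.$$

Let $G_J=(G_{jl})_{j,l\le J}$. We estimate $(\mu_j)_{j\le J}$ by $\widehat\mu=G_J^{-1}\widehat g$, where $\widehat g$ collects the empirical cumulants. The corresponding estimator of $\beta$ has loss

$$\kappa_{r+1}^{-2}\sum_{j\le J}\lambda_j^{-r}(\widehat\mu_j-\mu_j)^2+b(J).$$

**The grid.** By Hoeffding's inequality, with probability at least $1-1/n$,

$$\max_{i\le r}\ \max_{j,l\le n}|G^{(i)}_{jl}-\mathbf 1_{j=l}|\le C\bar p^{\,-1/2}. \tag{11}$$

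We also need an operator norm bound; see Rudelson [18] for related results on row products. We use the matrix Bernstein inequality [20]. It states that an average of $q$ i.i.d. symmetric $n\times n$ matrices, with norms at most $B$ and second moment of norm at most $v$, is within $C(\sqrt{vx/q}+Bx/q)$ of its mean with probability at least $1-2ne^{-x}$.

Let $w_l=\min(1,J/l)$ for $l\le n$. Put $M_0=ww^\top$, so that $\|M_0\|\le2J$, and define

$$M_i=\frac1q\sum_{t\in S_i}D_tM_{i-1}D_t,\qquad D_t=\mathrm{diag}(\phi_l(t))_{l\le n}.$$

Then $(M_r)_{jl}=w_jG_{jl}w_l$. Given the earlier groups, the summands are positive semidefinite with norm at most $C\|M_{i-1}\|$. Their mean is the diagonal part of $M_{i-1}$, which is bounded by $C$. Their second moment therefore has norm at most $C\|M_{i-1}\|$. With probability at least $1-r/n$, for all $i\le r$,

$$\|M_i-\mathrm{diag}(M_{i-1})\|\le C\Big(\sqrt{\|M_{i-1}\|/\bar p}+\|M_{i-1}\|/\bar p\Big).$$

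By induction $\|M_i\|\le C(1+J/\bar p^{\,i})$, so $\|M_{r-1}\|/\bar p\to0$. Together with (11), this gives, for $n$ large,

$$\|M_r-\mathrm{diag}(w_l^2)\|\le1/2. \tag{12}$$

Fix a grid satisfying (11) and (12). The spectrum of $G_J$ then lies in $[1/2,3/2]$.

**Bias.** By (12) and the boundedness of the $G_{jl}$,

$$\Big\|\Big(\sum_{l>J}G_{jl}\mu_l\Big)_{j\le J}\Big\|\le C\Big(\sum_{J<l\le n}\frac{l^2\mu_l^2}{J^2}\Big)^{1/2}+C\sqrt J\sum_{l>n}|\mu_l|\le CJ^{-ar-s}+C\sqrt J\,n^{1/2-ar-s}.$$

This is at most $CJ^{-ar-s}$, since $n\ge J^2$ and $ar+s\ge2$. Its contribution to the loss is at most $CJ^{-2s}$.

**Variance.** By (11), $\widetilde x_j^{(i)}$ has variance factor $C(\lambda_j+1/\bar p)$. By Lemma A.3, the error $e=\widehat g-g$ satisfies $\mathbb Ee_j^2\le C(\lambda_j+1/\bar p)^r/n$.

Split $G_J=\Lambda+O$ into its diagonal and off-diagonal parts. Then

$$G_J^{-1}e=\Lambda^{-1}e-G_J^{-1}O\Lambda^{-1}e.$$

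The first term contributes at most $CJ(1+J^{2a}/\bar p)^r/n$ to the risk.

For the second term, we use $\|O\|\le C$ on the coordinates with $\lambda_l\le1/\bar p$. On the other coordinates we use Minkowski's inequality, noting that the columns of $O$ have norm at most $C(J/\bar p^{\,r})^{1/2}$ by (11). This gives

$$\mathbb E\|O\Lambda^{-1}e\|^2\le\frac{CJ}{n\bar p^{\,r}}\Big\{1+\Big(\sum_{l\le J}\lambda_l^{r/2}\Big)^2\Big\}\le\frac{CJ\ln^2n}{n\bar p^{\,r}}.$$

After multiplication by $CJ^{2ar}$, the total variance is at most $C\psi_{n,p}$ by (10). ∎

## C Proofs of Section 5

### C.1 Proof of Theorems 5.1 and 5.2

Put $J_*=J^*$ for Theorem 5.1, and $J_*=\min(N_0,N_1,p)$ for Theorem 5.2. We must prove $\mathfrak M_n(\mathbf t)\ge cJ_*^{-2s}$. Let $J=\lceil C_0J_*\rceil$, where $C_0$ is a large constant chosen last. The constants $C$ below do not depend on $C_0$.

Let $\mathcal J=\{J+1,\dots,2J\}$. For $\theta\in\mathbb R^{\mathcal J}$, put $\beta_\theta=\sum_{j\in\mathcal J}\theta_j\lambda_j^{-1/2}\phi_j$, and let $P_\theta$ be the corresponding law of $(Z,Y)$. Then $\|\beta_\theta-\beta_{\theta'}\|_\Gamma=\|\theta-\theta'\|$. For a small constant $c_0$, we have $\beta_\theta\in W(k,L)$ whenever

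$$\|\theta\|\le\rho:=c_0J^{-s}.$$

We will find an integer $r\ge0$ with $N_r\le J_*$, a law $P^*$, and $M\ge e^{J/2}/4$ points of this ball, at mutual distance at least $\rho/21$, which all satisfy

$$\chi^2(P_\theta\|P^*)\le C\rho^2(pJ^{-2a})^r. \tag{13}$$

This suffices. The Kullback–Leibler divergences of the $n$-samples are then at most

$$CJ(N_r/J)^{2s+2ar+1}\le CJ/C_0.$$

By Fano's inequality, every test between these points errs with average probability at least $1-(CJ/C_0+\ln2)/\ln M$. This exceeds $1/2$ for $C_0$ large, so $\mathfrak M_n(\mathbf t)\ge(\rho/42)^2/2$.

For $j\in\mathcal J$, let $u_j=\tau^{-1}\sqrt{\lambda_j}\,(\phi_j(t_h))_{h\le p}$. Put $\varepsilon^2=C_1pJ^{-2a}$, with the constant $C_1$ chosen so that $\|u_j\|\le\varepsilon$ and $\rho/\sigma\le\varepsilon$.

We use the following fact twice. A nonnegative quadratic form on $\mathbb R^{\mathcal J}$ with trace at most $Jx$ is bounded by $2x\|\theta\|^2$ on a subspace of dimension at least $J/2$.

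**Case 1: $J_*\ge\min(N_0,N_1)$.** Take $P^*=P_0$. Let $S=\sum_j\theta_j\xi_j$, and let $S'$ be a conditionally independent copy of $S$ given $Z$. Integrating the squared likelihood ratio over $Y$ gives

$$\chi^2(P_\theta\|P_0)=\mathbb Ee^{SS'/\sigma^2}-1.$$

We use $e^x\le1+x+x^2e^{|x|}$, the bound $|SS'|\le(S^2+S'^2)/2$, and convexity. Since $S$ has variance factor $K^2\rho^2$, which is small for $C_0$ large,

$$\chi^2(P_\theta\|P_0)\le\sigma^{-2}\theta^\top H\theta+C\,\mathbb E\big[S^4e^{S^2/\sigma^2}\big]\le\sigma^{-2}\theta^\top H\theta+C\rho^4.$$

Here $H$ is the covariance matrix of $(\mathbb E[\xi_j\mid Z])_{j\in\mathcal J}$. Clearly $H_{jj}\le1$.

The transportation lemma [1, Lemma 4.18] states that $(\int x\,dQ)^2\le2K^2\,\mathrm{KL}(Q\|\nu)$ for every law $Q$. Applying it to the conditional law of $\xi_j$ given $Z$ yields

$$H_{jj}\le2K^2I(\xi_j;Z)\le K^2\|u_j\|^2.$$

For the last step, the mutual information $I(\xi_j;Z)$ can only increase when the other scores are revealed, and this leaves a Gaussian channel.

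Hence $\mathrm{tr}\,H\le CJ\min(1,\varepsilon^2)$. On a subspace of dimension at least $J/2$, we get $\chi^2(P_\theta\|P_0)\le C\rho^2\min(1,\varepsilon^2)$. This is (13) both for $r=0$ and for $r=1$, and one of these orders satisfies $N_r\le J_*$. Lemma C.1, with a constant map, provides the points.

**Case 2: $J_*<\min(N_0,N_1)$.** Then $p\le J_*$. Since $a\ge1$, we have $J\varepsilon^2\le C_1/C_0$. Put $w_j=(u_j,\theta_j/\sigma)\in\mathbb R^{p+1}$. For $C_0$ large and $\|\theta\|\le\rho$,

$$\|w_j\|^2\le2\varepsilon^2,\qquad\sum_{j\in\mathcal J}\|w_j\|^2\le\frac1{8K^2},\qquad\varepsilon^2\le\frac1J.$$

The vector $(Z/\tau,Y/\sigma)$ equals $\sum_{j\in\mathcal J}\xi_jw_j+\mathcal N(0,I)$ plus an independent vector whose law does not depend on $\theta$. By data processing, Lemma C.2 bounds $\chi^2(P_\theta\|P_{\theta'})$ in terms of the tensors

$$T_m(\theta)=\sum_{j\in\mathcal J}w_j^{\otimes m}.$$

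We apply it with $\bar m=\bar r+1+\lceil2s\rceil$, where $\bar r=\lceil1/\gamma\rceil+1$. Its remainder satisfies

$$\sum_j\|w_j\|^{\bar m+1}\le C\varepsilon^{\bar m-1}\le C\rho\,\varepsilon^{\bar r}. \tag{14}$$

*Step 1: a subspace on which all the tensors vary little.* Let $L_m\theta$ be the part of $T_m(\theta)$ that is linear in $\theta$. Each column of $L_m$ has norm at most $m\varepsilon^{m-1}/\sigma$. The form

$$\sum_{m=2}^{\bar m}\varepsilon^{-2(m-1)}\|L_m\theta\|^2$$

therefore has trace at most $CJ$. It is bounded by $C\|\theta\|^2$ on a subspace $E$ of dimension at least $J/2$.

For $i\ge2$, the part of $T_m(\theta)$ of degree $i$ in $\theta$ has norm at most

$$\binom mi\varepsilon^{m-i}\sum_j|\theta_j/\sigma|^i\le C\rho\,\varepsilon^{m-1}.$$

Consequently,

$$\|T_m(\theta)-T_m(0)\|\le C\rho\,\varepsilon^{m-1}\qquad\text{for }\theta\in E,\ \|\theta\|\le\rho,\ 2\le m\le\bar m. \tag{15}$$

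*Step 2: the low orders depend on few numbers.* We choose $r\le\bar r$ with $N_r\le J_*$, and a polynomial map $\Phi:E\to\mathbb R^d$ with $d\le CJ_*$. They will be such that $\Phi(\theta)$ determines $\kappa_mT_m(\theta)$ for all $2\le m\le r$.

For Theorem 5.1, let $r$ be the smallest element of $\mathcal R\cap[1,\bar r]$ with $p^r>J_*$. If there is none, let $r=\bar r$. In the first case $N_r\le J_*$, because $\min(N_0,N_r,p^r)\le J_*<\min(N_0,p^r)$. In the second case $N_r\le p\le J_*$ by (7).

If $2\le m\le r$ and $\kappa_m\neq0$, then $p^{m-1}\le J_*$ by the choice of $r$. Only the entries of $T_m(\theta)$ that involve the last coordinate depend on $\theta$. By symmetry, it is enough to list $(p+1)^{m-1}\le CJ_*$ of them. Let $\Phi$ list these entries for all such $m$.

For Theorem 5.2, take $r=\bar r$, so that $N_r\le p=J_*$. On the equispaced grid, each $u_j$ is a multiple $\alpha_jf$ of one of the $p$ real discrete Fourier vectors $f$. This splits $\mathcal J$ into at most $p$ classes. The tensor $T_m(\theta)$ is determined by the sums $\sum_j\alpha_j^{m-i}\theta_j^i$ over each class, for $1\le i\le m$. Let $\Phi$ list these sums for $m\le\bar r$. There are at most $p\bar r^2$ of them.

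*Step 3: conclusion.* For $C_0$ large, $d\le\dim E/200$. Lemma C.1 gives the required points in a single fibre of $\Phi$. Let $P^*$ be the law attached to one of them.

In Lemma C.2, the terms with $m\le r$ vanish. By (14) and (15), the remaining terms are at most $C\rho^2\varepsilon^{2r}$. This proves (13). ∎

**Lemma C.1.** *Let $\Phi:\mathbb R^D\to\mathbb R^d$ be continuous, with $1\le d\le D/200$, and let $\rho>0$. Some fibre of $\Phi$ contains at least $e^D/4$ points of norm at most $\rho$ at mutual distance at least $\rho/21$.*

*Proof.* By rescaling, we may take $\rho=21t$ with $t=\sqrt D/10$. Let $\mathsf g_D$ be the standard Gaussian measure and $\mathbb B^D$ the unit ball.

Gromov's Gaussian waist inequality ([10]; see [12, Theorem 1.1]) states that every continuous map $\Phi:\mathbb R^D\to\mathbb R^d$, $1\le d\le D$, has a fibre $\mathcal F$ such that

$$\mathsf g_D(\mathcal F+u\mathbb B^D)\ge\mathsf g_d(u\mathbb B^d)\qquad\text{for all }u>0.$$

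Since $t^2\ge2d$, Markov's inequality gives $\mathsf g_d(t\mathbb B^d)\ge1/2$. It also gives $\mathsf g_D(20t\,\mathbb B^D)\ge3/4$. Hence the $t$-neighbourhood of $\mathcal F\cap21t\,\mathbb B^D$ has measure at least $1/4$.

Take a maximal $t$-separated subset of $\mathcal F\cap21t\,\mathbb B^D$. The balls of radius $2t$ around its points cover this neighbourhood. Each has Gaussian measure at most

$$(2\pi)^{-D/2}(2\pi e/D)^{D/2}(2t)^D=(e/25)^{D/2}\le e^{-D}.$$

The subset therefore has at least $e^D/4$ points. ∎

**Lemma C.2.** *Let $(w_j)$ and $(w_j')$ be finite families in a Euclidean space, with $\sum_j\|w_j\|^2$ and $\sum_j\|w_j'\|^2$ at most $1/(8K^2)$. Let $P$ and $P'$ be the laws of $\sum_j\xi_jw_j+\mathcal N(0,I)$ and $\sum_j\xi_jw_j'+\mathcal N(0,I)$. For every $\bar m\ge2$,*

$$\chi^2(P\|P')\le C\sum_{m=2}^{\bar m}\kappa_m^2\Big\|\sum_j\big(w_j^{\otimes m}-(w_j')^{\otimes m}\big)\Big\|^2+C\Big(\sum_j\big(\|w_j\|^{\bar m+1}+\|w_j'\|^{\bar m+1}\big)\Big)^2,$$

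*where $C$ depends only on $K$ and $\bar m$, and not on the dimension.*

*Proof.* Let $U=\sum_j\xi_jw_j$. The density of $P$ with respect to the standard Gaussian measure $\mathsf g$ is $\ell(x)=\mathbb Ee^{U\cdot x-\|U\|^2/2}$. Define $U'$ and $\ell'$ likewise. By Jensen's inequality, $\ell'\ge e^{-\mathbb E\|U'\|^2/2}\ge1/2$. Therefore

$$\chi^2(P\|P')\le2\int(\ell-\ell')^2\,d\mathsf g.$$

Let $\zeta$ be a standard complex Gaussian vector, with $\mathbb E|\zeta_1|^2=1$. For real vectors $u,u'$,

$$\int e^{u\cdot x-\|u\|^2/2}\,e^{u'\cdot x-\|u'\|^2/2}\,d\mathsf g(x)=e^{u\cdot u'}=\mathbb Ee^{u\cdot\zeta+u'\cdot\bar\zeta}.$$

Put $f(z)=\mathbb Ee^{z\xi_1}$ and $\mathcal L(\zeta)=\prod_jf(w_j\cdot\zeta)$, and define $\mathcal L'$ likewise. The last display gives the Segal–Bargmann identity

$$\int(\ell-\ell')^2\,d\mathsf g=\mathbb E|\mathcal L(\zeta)-\mathcal L'(\zeta)|^2.$$

To justify Fubini's theorem, note that $|\mathcal L(\zeta)|\le\mathcal L(\mathrm{Re}\,\zeta)\le\Xi$, and the same for $\mathcal L'$, where

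$$\Xi=\exp\Big\{\frac{K^2}2\sum_j\big(|w_j\cdot\zeta|^2+|w_j'\cdot\zeta|^2\big)\Big\}.$$

Jensen's inequality, with weights proportional to the squared norms of the vectors, gives $\mathbb E\,\Xi^4\le\mathbb Ee^{|\zeta_1|^2/2}=2$.

There is $z_0>0$, depending only on $K$, such that $|f(z)-1|\le1/2$ for $|z|\le2z_0$. By Cauchy's estimates,

$$\Big|\log f(z)-\sum_{m=2}^{\bar m}\frac{\kappa_mz^m}{m!}\Big|\le C|z|^{\bar m+1}\qquad\text{for }|z|\le z_0.$$

Define

$$\Pi=\sum_{m=2}^{\bar m}\frac{\kappa_m}{m!}\sum_j\big\{(w_j\cdot\zeta)^m-(w_j'\cdot\zeta)^m\big\},\qquad\mathcal E=\sum_j\big(|w_j\cdot\zeta|^{\bar m+1}+|w_j'\cdot\zeta|^{\bar m+1}\big).$$

We claim that $|\mathcal L-\mathcal L'|\le\Xi\,(|\Pi|+C\mathcal E)$. If all the $|w_j\cdot\zeta|$ and $|w_j'\cdot\zeta|$ are at most $z_0$, this follows from $|e^x-e^y|\le\max(|e^x|,|e^y|)\,|x-y|$. Otherwise $\mathcal E\ge z_0^{\bar m+1}$, and it follows from $|\mathcal L-\mathcal L'|\le2\Xi$. By the Cauchy–Schwarz inequality,

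$$\mathbb E|\mathcal L-\mathcal L'|^2\le C(\mathbb E|\Pi|^4)^{1/2}+C(\mathbb E\,\mathcal E^4)^{1/2}.$$

Minkowski's inequality bounds the second term as stated. For the first, Gaussian hypercontractivity gives $(\mathbb E|\Pi|^4)^{1/2}\le C\,\mathbb E|\Pi|^2$, with $C$ depending only on the degree.

Finally, the homogeneous parts of $\Pi$ are orthogonal, and $\mathbb E|\langle T,\zeta^{\otimes m}\rangle|^2=m!\,\|T\|^2$ for every symmetric tensor $T$ of order $m$. This gives the first term of the statement. ∎

### C.2 Proof of Proposition 5.1

Suppose that $\nu$ is Gaussian. Choose $\beta\neq0$ in $W(k,L)\cap\mathrm{Span}\{\phi_1,\dots,\phi_{p+1}\}$ such that $\sum_j\lambda_j\beta_j\phi_j(t_h)=0$ for all $h\le p$. Then $Y$ is independent of $Z$, and $\beta$ and $-\beta$ give the same law. Hence $\mathfrak M_n(\mathbf t)\ge\|\beta\|_\Gamma^2$ for all $n$.

Suppose now that $\nu$ is not Gaussian, so that $\mathcal R$ is infinite. Put $z_j=\sqrt{\lambda_j}\,\phi_j(t)$. A nonzero trigonometric polynomial has finitely many zeros in $[0,1)$. Outside a countable set of $t$, the $|z_j|$ are therefore nonzero and pairwise distinct. They also tend to zero. For $r\ge1$,

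$$\mathrm{cum}\big(Y,\underbrace{Z(t),\dots,Z(t)}_{r\text{ times}}\big)=\kappa_{r+1}\sum_j\sqrt{\lambda_j}\,\beta_jz_j^r.$$

If $\beta\ne\beta'$ gave the same law, then $\sum_j\sqrt{\lambda_j}(\beta_j-\beta_j')z_j^r=0$ for all $r\in\mathcal R$. Let $j_0$ maximize $|z_j|$ among the indices with $\beta_j\neq\beta_j'$. Divide by $z_{j_0}^r$ and let $r\to\infty$ in $\mathcal R$. Dominated convergence gives $\beta_{j_0}=\beta_{j_0}'$, a contradiction.

The map from $\beta$ to the distribution function of $(Z(t),Y)$ is thus injective. It is continuous from $\|\cdot\|_\Gamma$ to the supremum norm, since the Kullback–Leibler divergence is at most $\|\beta-\beta'\|_\Gamma^2/(2\sigma^2)$. As $W(k,L)$ is compact, its inverse is uniformly continuous.

The bivariate empirical distribution function converges in supremum norm, in probability, uniformly over all laws. A minimum distance estimator in $W(k,L)$ is therefore uniformly consistent. Its loss is bounded, so its maximal risk tends to zero. ∎

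## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] E. Brunel and A. Roche. Penalized contrast estimation in functional linear models with circular data. *Statistics* 49, 2015.

[3] T. T. Cai and Y. Li. The cost of discretization in functional linear regression: minimax rates and adaptation. Preprint, 2026.

[4] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2011.

[5] T. T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 2012.

[6] P. Chevalier, L. Albera, A. Ferréol and P. Comon. On the virtual array concept for higher order array processing. *IEEE Trans. Signal Process.* 53, 2005.

[7] E. C. Fieller. Some problems in interval estimation. *J. Roy. Statist. Soc. B* 16, 1954.

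[8] R. C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. A* 47, 1942.

[9] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 1997.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[11] P. Hall and J. L. Horowitz. Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 2007.

[12] B. Klartag. Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27, 2017. arXiv:1608.04121.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[14] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[15] A. Nath and M. Yuan. Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.

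[16] P. Pal and P. P. Vaidyanathan. Multiple level nested array: an efficient geometry for $2q$th order cumulant based array processing. *IEEE Trans. Signal Process.* 60, 2012.

[17] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 1950.

[18] M. Rudelson. Row products of random matrices. *Adv. Math.* 231, 2012.

[19] S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] P. P. Vaidyanathan and P. Pal. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* 59, 2011.

[22] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[23] S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

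[24] H. Zhou, F. Yao and H. Zhang. Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* 110, 2023.
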